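# Penalized versus Fixed-Bound Portfolio Selection under Mean Uncertainty: An Optimal Transport Approach

Claude

*Autonomous unpublished manuscript*

**Abstract** An investor who distrusts an estimated mean can either confine it to a fixed set or penalize its deviations. We determine, up to absolute constants, what a convex penalty can achieve out of sample and how much it can gain over a fixed set. The setting is mean-variance selection among $n$ assets with known covariance and no portfolio constraints. The estimation error is normal, or dominated by a normal vector in convex order. For every finitely supported prior on the mean, a penalty obtained from entropic optimal transport has at most 68 times the expected regret of the best convex penalty. For every weighted countable family of penalized or fixed-bound models, there exists one convex penalty that matches the best member in every market, up to the same factor and the logarithm of the member's inverse weight. Finally, if the signal-to-noise ratio is at most $R\ge2$, every penalty can be replaced by a fixed convex set, at the cost of a constant factor and an additive term of order $\min\{n,\log R\}$. This order cannot be improved.

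**Keywords** Portfolio selection · Model uncertainty · Penalty method · Convex regularization · Optimal transport

## 1 Introduction

Expected returns are hard to estimate, and optimized portfolios are sensitive to the resulting errors. The maxmin approach of Gilboa and Schmeidler [13] responds by evaluating each portfolio against the worst model in a set. Garlappi, Uppal, and Wang [11] take that set to be a confidence region for the mean, and Delage and Ye [10] a region for the mean and the covariance. Such "fixed-bound" models leave the investor to choose the size and shape of the region, and the best choice depends on the market that is being estimated.

Ben-Tal, Boyd, and Nemirovski [5] and Ben-Tal, Bertsimas, and Brown [4] soften the bound by discounting distant scenarios instead of excluding them. Li and Kwon [18] bring this idea to moment uncertainty. Their model charges a convex penalty for moments outside a confidence region, so that the effective bound is decided by the optimization itself. They show that the model is tractable, and they report that it outperforms fixed-bound models on historical data.

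Their work raises three questions. Which penalty should be used? Can a penalty really spare the investor the choice of a bound? And can it achieve anything that a well-designed fixed set cannot? The equivalence of penalized and constrained problems in [18, Theorem 5] does not settle the last question, because the equivalent bound changes with the data.

We answer these questions for the expected out-of-sample regret used by Kan and Zhou [15]. We assume mean-variance utility, known covariance and no portfolio constraints, and we allow every convex penalty on the mean discrepancy.

- For a finitely supported prior, the least regret of any penalty is given within absolute constants by an explicit transport quantity. The transport potential is itself a nearly optimal penalty (Theorem 1).
- Penalized models are closed under model selection, up to a constant factor and the usual logarithmic cost (Theorem 2). In particular, one penalty competes with the best radius of a given uncertainty set, even when that radius is chosen with knowledge of the true mean.
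- On markets with signal-to-noise ratio at most $R$, a penalty gains over the best fixed set at most a constant factor and an additive term of order $\min\{n,\log R\}$. A gain of this order does occur (Theorems 3 and 4).

Robust models are closely tied to regularization (see, e.g., Bertsimas and Copenhaver [6]). In our setting, penalized models are exactly the least squares estimators with a convex regularizer, and fixed-bound models are those with a sublinear one. The closest earlier work is therefore statistical. Aggregation methods such as those of Nemirovski [20] and Leung and Barron [17] compete with the best of several estimators, but their output is in general not a convexly regularized estimator. Su and Candès [23] and Bellec, Lecué, and Tsybakov [3] show that one norm adapts to unknown sparsity. Theorem 2 gives such adaptation for arbitrary families of regularizers, at every parameter value and with no dependence on the signal strength.

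Limits of convex regularization have been found by Bellec [2] and, in asymptotic regression models, by Celentano and Montanari [9] and Tan, Yang, and Rush [25]. Leong, O'Reilly, Soh, and Chandrasekaran [16] optimize homogeneous regularizers for a data source under a volume normalization. Traonmilin, Gribonval, and Vaiter [26] show that atomic norms suffice for noiseless recovery of conic models. Our criterion is the estimation risk itself, and our signals need have no product or conic structure.

The paper is organized as follows. Section 2 presents the model. Section 3 constructs the penalties, and Section 4 compares them with fixed bounds. Section 5 treats variations, including the efficient frontier. The published results that we use are stated in Appendix A.1 as (K1)–(K4).

## 2 A Penalized Model and Its Out-of-Sample Regret

### 2.1 Motivation

Consider a risk-free asset and $n$ risky assets, whose excess returns have unknown mean $\mu$ and known covariance $\Sigma\succ0$. A position $h\in\mathbb R^n$ has utility $\mu^Th-\frac\alpha2h^T\Sigma h$, where $\alpha>0$. The investor observes an estimate $\hat\mu=\mu+\sigma\Sigma^{1/2}\zeta$ with a known scale $\sigma>0$. Set

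$$\theta=\Sigma^{-1/2}\mu/\sigma,\qquad y=\Sigma^{-1/2}\hat\mu/\sigma=\theta+\zeta,\qquad x=\alpha\Sigma^{1/2}h/\sigma .$$

The utility becomes $\frac{\sigma^2}{\alpha}(\theta^Tx-\frac12|x|^2)$, where $|\cdot|$ is the Euclidean norm. The optimal portfolio is $x=\theta$, and the regret of any other portfolio is $|x-\theta|^2$ in units of $\sigma^2/(2\alpha)$. We call $\theta$ the *market*. Its norm, the maximal Sharpe ratio divided by $\sigma$, is the signal-to-noise ratio.

Let $Z$ denote a standard normal vector and $\gamma$ its law. For the sample mean of $N$ independent normal returns, $\zeta=Z$ and $\sigma=N^{-1/2}$. To allow distributional ambiguity, let $\mathcal Z$ be the class of random vectors $\zeta$ with

$$\mathbb E\varphi(\zeta)\le\mathbb E\varphi(Z)\quad\text{for every convex }\varphi:\mathbb R^n\to\mathbb R .$$

This class contains $0$ and $Z$. After division by an absolute constant, it contains every centered 1-subgaussian vector (van Handel [27]).

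### 2.2 Penalized and Fixed-Bound Models

A *penalty* is a proper closed convex function $P:\mathbb R^n\to\mathbb R\cup\{\infty\}$, chosen before $y$ is observed. The penalized model is

$$\min_{x\in\mathbb R^n}\ \sup_{\eta\in\mathbb R^n}\ \Big\{-\eta^Tx+\tfrac12|x|^2-P(y-\eta)\Big\},\tag{1}$$

where $\eta$ is a candidate mean. A *fixed-bound model* is the case in which $P$ is zero on a nonempty closed convex set $C$ and infinite elsewhere. We then write $C$ in place of $P$.

By Moreau's decomposition [19], the solution of (1) is

$$x_P(y)=y-u_P(y),\qquad u_P(y)=\arg\min_u\big\{\tfrac12|u-y|^2+P(u)\big\}.$$

Thus $u_P(y)$ is the worst-case mean discrepancy, $u_C$ is the projection onto $C$, and

$$x_P(\theta+z)-\theta=z-u_P(\theta+z).\tag{2}$$

We measure performance by the regret under normal errors and by the worst-case regret,

$$r_P(\theta)=\mathbb E|x_P(\theta+Z)-\theta|^2,\qquad \bar r_P(\theta)=\sup_{\zeta\in\mathcal Z}\mathbb E|x_P(\theta+\zeta)-\theta|^2 .$$

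Clearly $r_P\le\bar r_P$. By (2) and (K1), both are finite and their square roots are 1-Lipschitz in $\theta$. Our guarantees bound $\bar r$ for the constructed model by $r$ for its competitors, so they hold under either criterion. All results refer to the setting of this section.

*Example 1* A ball of radius $\rho$ gives the shrinkage rule $x=(1-\rho/|y|)_+\,y$, as in [11]. A cube gives soft thresholding. The penalty $k\operatorname{dist}(u,C)$, set to infinity beyond a given distance, is the mean part of the model of Li and Kwon [18].

## 3 Penalty Design and Performance Guarantees

### 3.1 Penalties via Optimal Transport

Let $A\subset\mathbb R^n$ be a finite set of markets, with numbers $\ell_\theta\ge1$ for $\theta\in A$. The choice $\ell\equiv1$ suffices until Section 4. For $a\in\mathbb R^A$, define $P_a(u)$ as the unique number such that

$$\sum_{\theta\in A}q(\theta|u)=1,\qquad\text{where}\quad q(\theta|u)=\exp\big(\theta^Tu-a_\theta-\ell_\theta P_a(u)\big).\tag{3}$$

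The epigraph of $P_a$ is a sublevel set of a convex function, so $P_a$ is convex. It is smooth, with gradient $\sum q(\theta|u)\theta\big/\sum q(\theta|u)\ell_\theta$. Hence it is Lipschitz with constant $\max_A|\theta|/\ell_\theta$.

Draw $U\sim\gamma$, and then draw $\Theta\in A$ from $q(\cdot|U)$. Let $\pi_a$ be the law of $\Theta$, and write $\mathbb E_\theta$ for expectation given $\Theta=\theta$. Put

$$m_\theta=\mathbb E_\theta U,\qquad \delta_\theta=n-\mathbb E_\theta|U-m_\theta|^2,\qquad B=\mathbb E|m_\Theta|^2 .$$

Since $\mathbb E|U|^2=n$,

$$\mathbb E\,\delta_\Theta=B.\tag{4}$$

By dominated convergence, $m_\theta$ and $\delta_\theta$ are continuous in $a$.

The method rests on two observations: $B$ controls the regret of the constructed penalty, and the regret of any competitor controls $B$. The first lemma uses a smooth form of the familiar bound on the error by a distance to a subdifferential (cf. Oymak and Hassibi [21]).

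**Lemma 1** *Fix $\theta\in A$. Put $x_\theta=\theta-m_\theta$ and*

$$g(u)=\ell_\theta\big(P_a(u)-\mathbb E_\theta P_a(U)\big)-x_\theta^T(u-m_\theta)+\delta_\theta .$$

*(i) We have $g\ge0$, $\mathbb E_\theta g(U)=\delta_\theta$, and $x_\theta=\ell_\theta\mathbb E_\theta\nabla P_a(U)$.*

*(ii) Given $\Theta=\theta$, the vector $U$ can be coupled with a standard normal $Z$ so that $\mathbb E_\theta|U-m_\theta-Z|^2=\delta_\theta$.*

*(iii) Let $Q$ be a penalty, and let $c$ be a constant such that $f(u)=Q(u)-x_\theta^Tu+c$ is nonnegative. For every random vector $W$ defined jointly with a standard normal $Z$,*

$$\bar r_Q(\theta)^{1/2}\le|m_\theta|+\Big(\mathbb E\big[|W-m_\theta-Z|^2+2f(W)\big]\Big)^{1/2}.$$

*Proof* See appendix.

When $\ell\equiv1$, take $Q=P_a$, $f=g$ and $W=U$, with the coupling in (ii). Together with (4) and the Cauchy–Schwarz inequality, this gives

$$\bar r_{P_a}(\theta)\le\rho_a(\theta):=\big(|m_\theta|+\sqrt{3\delta_\theta}\big)^2,\qquad \mathbb E\rho_a(\Theta)\le(1+\sqrt3)^2B\le7.5\,B.\tag{5}$$

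The second observation is the main step. We add to $U$ the worst-case discrepancy computed by a competitor. By convexity, this destroys little information about $\Theta$. However, the discrepancy of a good competitor is nearly an independent normal vector, and adding such a vector must destroy information in proportion to $B$. The proof uses the decoder bound on mutual information (see, e.g., [1]) and the rotation device familiar from Gaussian inequalities (see, e.g., [8]).

**Lemma 2** *Partition $A$ into classes $A_i$ on each of which $\ell$ is constant. Give each class a penalty $Q_i$ and a weight $\omega_i>0$, with $\sum_i\omega_i\le1$. Let $i(\theta)$ be the class of $\theta$. Then, for every $a\in\mathbb R^A$,*

$$B\le9\,\mathbb E\Big[r_{Q_{i(\Theta)}}(\Theta)+\log\frac1{\omega_{i(\Theta)}}\Big].$$

*Proof* Write $r(\theta)=r_{Q_{i(\theta)}}(\theta)$, $r_*=\mathbb E\,r(\Theta)$ and $H=\mathbb E\log(1/\omega_{i(\Theta)})$. We denote relative entropy by $D$ and mutual information by $I$. Let $V_i$ be the convex function with gradient $u_{Q_i}$ given by (K1). For $\theta\in A_i$ define

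$$F(\theta)=\mathbb EV_i(\theta+Z)-\tfrac n2,\qquad X(\theta,z)=V_i(\theta+z)-\tfrac12|z|^2-F(\theta).$$

*Step 1: an exponential moment.* The function $X(\theta,\cdot)$ is concave by (K1) and has mean zero under $\gamma$. By (2), $\mathbb E|\nabla_zX(\theta,Z)|^2=r(\theta)$. Let $\nu$ be the probability measure proportional to $e^{X(\theta,\cdot)}\gamma$, and couple $Z'\sim\nu$ with $Z$ as in (K2). Concavity gives

$$\mathbb EX(\theta,Z')\le\mathbb E\,\nabla_zX(\theta,Z)^T(Z'-Z)\le\sqrt{2r(\theta)D(\nu\|\gamma)} .$$

Therefore

$$\log\mathbb E\,e^{X(\theta,Z)}=\mathbb EX(\theta,Z')-D(\nu\|\gamma)\le r(\theta)/2.\tag{6}$$

*Step 2: little information is lost.* Take $Z$ independent of $(\Theta,U)$, and set

$$v=u_{Q_{i(\Theta)}}(\Theta+Z),\qquad S=U+v .$$

If $\theta'$ is in the class of $\Theta$, convexity of $V_{i(\Theta)}$ gives

$$(\theta'-\Theta)^Tv-F(\theta')+F(\Theta)\le X(\theta',Z)-X(\Theta,Z).\tag{7}$$

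For $\theta\in A_i$ define the decoder

$$d(\theta|s)=\omega_i\,\frac{\exp\big(\theta^Ts-a_\theta-F(\theta)-r(\theta)/2\big)}{\sum_{\theta'\in A_i}\exp\big(\theta'^Ts-a_{\theta'}-F(\theta')-r(\theta')/2\big)} .$$

Since $\sum_\theta d(\theta|s)\le1$, the conditional entropy of $\Theta$ given $S$ is at most $-\mathbb E\log d(\Theta|S)$.

In $d(\Theta|S)$, multiply the numerator and the denominator by $\exp(-\ell_\Theta P_a(U)-\Theta^Tv+F(\Theta))$. As $\ell$ is constant on the class, (3) and (7) yield

$$d(\Theta|S)\ge\frac{\omega_{i(\Theta)}\,q(\Theta|U)\,e^{X(\Theta,Z)-r(\Theta)/2}}{L},\qquad L=\sum_{\theta'\in A}q(\theta'|U)\,e^{X(\theta',Z)-r(\theta')/2}.$$

By independence and (6), $\mathbb EL\le1$, so $\mathbb E\log L\le0$. Also $\mathbb EX(\Theta,Z)=0$, and $-\mathbb E\log q(\Theta|U)$ is the conditional entropy of $\Theta$ given $U$. Hence

$$I(\Theta;S)\ge I(\Theta;U)-r_*/2-H.\tag{8}$$

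*Step 3: some information must be lost.* Condition on $\Theta=\theta$. Write $D_\theta(\cdot)$ for the relative entropy of a conditional law with respect to the standard normal law of the same dimension. The error $e=Z-v$ is now a function of $Z$, with $\mathbb E_\theta|e|^2=r(\theta)$. Let $\bar e_\theta$ be its mean, and put $\tilde U=U-e$.

The map $(u,z)\mapsto(u-e(z),z)$ is a bijection that preserves Lebesgue measure, and hence differential entropy. Since $U$ and $Z$ are conditionally independent,

$$D_\theta(\tilde U,Z)=D_\theta(U)+\tfrac12\mathbb E_\theta\big(|\tilde U|^2-|U|^2\big)=D_\theta(U)-m_\theta^T\bar e_\theta+r(\theta)/2 .$$

Now rotate $(\tilde U,Z)$ into $(\tilde U+Z,\tilde U-Z)/\sqrt2$, and note that $\tilde U+Z=S$. Relative entropy with respect to a product measure is at least the sum of the marginal relative entropies. With the last assertion of (K2), this gives

$$D_\theta(\tilde U,Z)\ge D_\theta(S/\sqrt2)+\tfrac14|m_\theta-\bar e_\theta|^2 .$$

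Combining the two displays,

$$\tfrac14|m_\theta+\bar e_\theta|^2\le D_\theta(U)-D_\theta(S/\sqrt2)+r(\theta)/2 .$$

We average over $\Theta$. Because $U\sim\gamma$, we have $\mathbb ED_\Theta(U)=I(\Theta;U)$, which is finite. Moreover $\mathbb ED_\Theta(S/\sqrt2)\ge I(\Theta;S)$. Thus (8) gives

$$\mathbb E|m_\Theta+\bar e_\Theta|^2\le4(r_*+H).$$

Finally, $\mathbb E|\bar e_\Theta|^2\le r_*$, so $\sqrt B\le3\sqrt{r_*+H}$. ∎

Now let $\pi$ be a prior with finite support $A$, and take $\ell\equiv1$. Consider the smooth convex program

$$\min_{a\in\mathbb R^A}\ \mathbb E\log\sum_{\theta\in A}e^{\theta^TU-a_\theta}+\sum_{\theta\in A}\pi(\theta)a_\theta .\tag{9}$$

This is the semi-dual form of entropic optimal transport between $\gamma$ and $\pi$ (see [12]). The objective is unchanged when a constant is added to $a$, and it is strictly convex in all other directions. When $\min_\theta a_\theta=0$, it is at least $\sum\pi(\theta)a_\theta$. A minimizer therefore exists and is unique up to a constant. The gradient is $\pi-\pi_a$, so the minimizer is characterized by $\pi_a=\pi$. Write $P_\pi$ and $B(\pi)$ for the corresponding $P_a$ and $B$.

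**Theorem 1** *For every $n$ and every finitely supported prior $\pi$ on $\mathbb R^n$,*

$$\tfrac19B(\pi)\ \le\ \inf_P\mathbb E_\pi\,r_P(\Theta)\ \le\ \mathbb E_\pi\,\bar r_{P_\pi}(\Theta)\ \le\ 7.5\,B(\pi),$$

*where the infimum is over all penalties. In particular, $P_\pi$ is optimal within a factor of 68.*

*Proof* Apply Lemma 2 with a single class of weight one, and then (5). ∎

### 3.2 One Penalty for Many Bounds

We next remove the prior. Each vector $a$ comes with a guarantee on average over its own law $\pi_a$. A fixed-point argument turns this into a guarantee in every market.

**Lemma 3** *Let $K\subseteq\mathbb R^n$ be nonempty, and let $b:K\to[0,\infty)$ be upper semicontinuous. Suppose that for every nonempty finite $A\subseteq K$ and some choice of $\ell$, there are penalties $Q_a$ and numbers $\rho_a(\theta)$, continuous in $a\in\mathbb R^A$, such that*

$$\bar r_{Q_a}\le\rho_a\ \text{ on }A,\qquad \mathbb E\rho_a(\Theta)\le\mathbb E\,b(\Theta)\quad\text{for all }a .$$

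*Then some penalty $Q$ satisfies $\bar r_Q\le b$ on $K$. If every $Q_a$ is a fixed-bound model, then $Q$ can be taken to be one.*

*Proof* See appendix.

**Theorem 2** *Let $P_1,P_2,\dots$ be finitely or countably many penalties on $\mathbb R^n$, with weights $\omega_j>0$ such that $\sum_j\omega_j\le1$. There exists a penalty $P$ with*

$$\bar r_P(\theta)\le68\,\min_j\Big\{r_{P_j}(\theta)+\log\frac1{\omega_j}\Big\}\qquad\text{for every }\theta\in\mathbb R^n .$$

*Proof* Call the right-hand side $b(\theta)$. The minimum is attained, since only finitely many weights exceed any positive number. As a minimum of continuous functions, $b$ is upper semicontinuous. Given a finite set $A$, take $\ell\equiv1$ and assign each $\theta\in A$ to an index attaining the minimum. By (5) and Lemma 2, $\mathbb E\rho_a(\Theta)\le7.5B\le\mathbb E\,b(\Theta)$ for every $a$. Lemma 3 applies with $Q_a=P_a$. ∎

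The competitors need not be nested or related. Boxes in different bases, ellipsoids and nuclear-norm models can all be listed together. The next corollary treats the choice of a bound.

**Corollary 1** *For every nonempty closed convex $C\subseteq\mathbb R^n$ there exists a penalty $P$ with*

$$\bar r_P(\theta)\le544\,\inf_{\rho>0}\big\{r_{\rho C}(\theta)+\log(2+n|\log\rho|)\big\}\qquad\text{for every }\theta\in\mathbb R^n .$$

*Proof* Apply Theorem 2 to the radii $\rho_j=e^{j/n}$, $j\in\mathbb Z$, with weights $\omega_j=\frac13(1+|j|)^{-2}$. Given $\rho$, choose $j$ with $\rho_j\le\rho<\rho_{j+1}$, and put $s=\rho_j/\rho\ge1-1/n$.

Let $u=u_{\rho C}(y)$ and $x=y-u$. Then $x$ is also normal to $\rho_jC$ at $su$, so $x_{\rho_jC}(x+su)=x$. By (K1), $|x_{\rho_jC}(y)-x|\le|u|/n$. For $y=\theta+Z$, identity (2) bounds the $L^2$ norm of $u$ by $\sqrt n+r_{\rho C}(\theta)^{1/2}$. Hence

$$r_{\rho_jC}(\theta)\le\big(2r_{\rho C}(\theta)^{1/2}+1\big)^2\le8r_{\rho C}(\theta)+2 .$$

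Since $|j|\le n|\log\rho|+1$, we also have $2+\log(1/\omega_j)\le8\log(2+n|\log\rho|)$. The claim follows, as $8\cdot68=544$. ∎

## 4 Comparison with Fixed Bounds

### 4.1 Replacing a Penalty by a Fixed Bound

The set in the next theorem depends only on $P$ and $R$, and not on the data. It need not be a sublevel set of $P$.

**Theorem 3** *For every penalty $P$ on $\mathbb R^n$ and every $R\ge2$, there exists a closed convex set $C$ with*

$$\bar r_C(\theta)\le120\,\big(r_P(\theta)+2\min\{n,\log R\}\big)\qquad\text{whenever }|\theta|\le R .$$

*Proof* The set $\{0\}$ has regret at most $n$, so it suffices to prove the bound with $\log R$ in place of the minimum. We verify the hypothesis of Lemma 3. Let $A$ be a finite subset of the ball of radius $R$, and take $\ell_\theta=\lfloor|\theta|\rfloor+1$. Then $P_a$ is 1-Lipschitz.

Group the markets by the value of $\ell$, and give every class the competitor $P$ and the weight $1/(R+1)$. Lemma 2 yields

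$$B\le9\big(\mathbb E\,r_P(\Theta)+\log(R+1)\big).\tag{10}$$

Put $M=2\sqrt{\log R}$ and $\beta=\mathbb EP_a(U)+M$, and define

$$C_a=\{u:P_a(u)\le\beta\},\qquad t=\beta-P_a(U),\qquad \Delta=\operatorname{dist}(U,C_a).$$

By (K4), $\mathbb Et^2\le M^2+1$ and $\gamma(C_a)\ge1-R^{-2}\ge3/4$. Applying (K2) to $\gamma$ conditioned on $C_a$, and then the Cauchy–Schwarz inequality, gives

$$\mathbb E\Delta^2\le2\log(4/3)<0.58,\qquad (R+1)\,\mathbb E\Delta\le\frac{R+1}R\sqrt{0.58}<1.15 .\tag{11}$$

Fix $\theta\in A$ and use the notation of Lemma 1. The function

$$\tilde f(u)=g(u)+\ell_\theta\big(\beta-P_a(u)\big)$$

is affine with gradient $-x_\theta$, and it is nonnegative on $C_a$. Lemma 1(iii) therefore applies to $Q=C_a$, with $f=\tilde f$ on $C_a$ and $f=\infty$ elsewhere. We choose $W\in C_a$ as follows.

- If $t\ge0$, let $W=U+t\,x_\theta/|x_\theta|$, or $W=U$ if $x_\theta=0$. This point lies in $C_a$ because $P_a$ is 1-Lipschitz. Moreover,
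$$f(W)=g(U)+t(\ell_\theta-|x_\theta|)\le g(U)+t(1+|m_\theta|).$$
- If $t<0$, let $W$ be the projection of $U$ onto $C_a$. Lemma 1(i) gives $|x_\theta|\le\ell_\theta\le R+1$, so
$$f(W)\le g(U)+(R+1)\Delta .$$

In both cases $|W-U|^2\le t^2+\Delta^2$ and

$$2f(W)\le2g(U)+2t^2+1+|m_\theta|^2+2(R+1)\Delta .$$

Use the coupling in Lemma 1(ii), and apply $|p+q|^2\le2|p|^2+2|q|^2$ twice. We obtain

$$\bar r_{C_a}(\theta)\le\rho_a(\theta):=4|m_\theta|^2+8\delta_\theta+2+\mathbb E_\theta\big[8t^2+4\Delta^2+4(R+1)\Delta\big].$$

By (4), (10), (11) and $R\ge2$,

$$\mathbb E\rho_a(\Theta)\le12B+32\log R+17\le120\big(\mathbb E\,r_P(\Theta)+2\log R\big).$$

It remains to check that $\rho_a(\theta)$ is continuous in $a$. If $\|a-a'\|_\infty\le\varepsilon$, then (3) gives $|P_a-P_{a'}|\le\varepsilon$ everywhere. By Jensen's inequality, $P_{a'}(0)\le\mathbb EP_{a'}(U)$. Convexity then gives $sC_a\subseteq C_{a'}$ for $s=M/(M+2\varepsilon)$, and likewise with $a$ and $a'$ exchanged. Both sets contain the origin, so their distances from any point $u$ differ by at most $(1-s)|u|$. Continuity follows by dominated convergence. ∎

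### 4.2 Markets in Which a Penalty Is Better

A fixed-bound model that does well in a market also does well in every scaled-down copy of that market. A penalty is under no such obligation, and this makes the additive term in Theorem 3 necessary.

**Theorem 4** *Let $d$ be an integer with $1\le d\le n-1$, and let $R\ge8^{d+2}$. There are a set $A$ of $2^d$ markets of norm at most $R$ and a nonnegative piecewise linear penalty $P$ such that $\bar r_P\le3$ on $A$, while*

$$2^{-d}\sum_{\theta\in A}r_C(\theta)\ge\frac d{26}\qquad\text{for every nonempty closed convex }C .$$

*Proof* Let $m=2^d$ and $T=16\cdot8^d$. List $\{-1,1\}^d$ as $s_0,\dots,s_{m-1}$. In $\mathbb R\times\mathbb R^d\times\mathbb R^{n-d-1}$ define

$$\theta_i=\Big(1+\frac im\Big)(T,s_i,0),\qquad P(u)=\max\Big\{0,\ \max_i\Big(\theta_i^Tu-\frac{Ti^2}{2m^2}+T\Big)\Big\}.$$

Then $|\theta_i|\le4T\le R$.

*The penalty.* Let $K_i$ be the convex set on which the $i$th affine piece equals $P$. For $u\in K_i$ we have $\theta_i\in\partial P(u)$, so $x_P(\theta_i+u)=\theta_i$. By (K1) and the convexity of $\operatorname{dist}(\cdot,K_i)^2$,

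$$\bar r_P(\theta_i)\le\mathbb E\operatorname{dist}(Z,K_i)^2 .$$

Consider a point $(i/m,z,z')$ with $|z|\le\tau:=2^{d+1}/\sqrt d$. There the $i$th piece is at least $T-2\sqrt d\,\tau>0$. For $j\ne i$, it exceeds the $j$th piece by at least

$$\frac{T(i-j)^2}{2m^2}-4\sqrt d\,|z|\ \ge\ 0 .$$

All such points therefore lie in $K_i$. Write $Z=(Z_0,Z_1,Z_2)$ and compare it with $(i/m,\,Z_1\mathbf 1_{|Z_1|\le\tau},\,Z_2)$. Since $\tau\ge d+1$,

$$\mathbb E\operatorname{dist}(Z,K_i)^2\le2+\frac{\mathbb E|Z_1|^4}{\tau^2}=2+\frac{d(d+2)}{\tau^2}\le3 .$$

*Fixed bounds.* Let $u=u_C(\theta+Z)$ and $e=Z-u$. The vector $\theta+e$ is normal to $C$ at $u$. Hence, for $0\le\lambda\le1$, the point $u+\lambda(\theta+e)$ also projects to $u$. This point is within $|e|$ of $\lambda\theta+Z$. It follows that $|Z-u_C(\lambda\theta+Z)|\le2|e|$, and so

$$r_C(\lambda\theta)\le4\,r_C(\theta).$$

In particular, $r_C((T,s_i,0))\le4r_C(\theta_i)$.

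If $i$ is uniform, any estimator of $(T,s_i,0)$ misses each of the $d$ signs with probability at least $\mathbb P(Z_0>1)>0.158$. Each miss costs at least one unit of squared error. The average of $r_C(\theta_i)$ is therefore at least $0.158\,d/4>d/26$. ∎

For $n\ge2$ and $R\ge512$, the largest admissible $d$ is of order $\min\{n,\log R\}$, which matches Theorem 3.

*Remark 1* The last step also shows that the logarithm in Theorem 2 is needed. The penalty $P(u)=\theta^Tu$ always selects $x=\theta$. Thus $2^d$ penalties achieve zero regret between them on the vertices of the cube, while every single rule has regret of order $d$ at some vertex.

## 5 Variations and Extensions

### 5.1 Efficient Frontier of Regret

Lower regret in some markets has to be paid for in others. The quantity $B(\pi)$ describes this trade-off within absolute constants.

**Corollary 2** *Let $K\subseteq\mathbb R^n$ be nonempty and let $b:K\to[0,\infty)$ be upper semicontinuous. If some penalty has $r_P\le b$ on $K$, then $B(\pi)\le9\,\mathbb E_\pi b$ for every finitely supported prior $\pi$ on $K$. Conversely, if $B(\pi)\le\mathbb E_\pi b$ for all such $\pi$, then some penalty has $\bar r_P\le7.5\,b$ on $K$.*

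*Proof* The first assertion follows from Theorem 1. For the second, note that $B=B(\pi_a)$ when $\ell\equiv1$, and apply (5) and Lemma 3. ∎

### 5.2 Variations of the Model

*Nonnegative Penalties* The penalties in [18] are nonnegative and vanish at the reference moments. Theorem 2 can accommodate this requirement. Halve all weights, and add the zero penalty with weight $1/2$. That model has zero regret at $\theta=0$. Since $0\in\mathcal Z$, the resulting $P$ satisfies $|x_0|^2\le68\log2$ for $x_0=x_P(0)$.

The penalty $\tilde P(u)=P(u-x_0)-x_0^Tu$ has $x_{\tilde P}=x_P-x_0$ and is minimized at $u=0$. After subtracting $\tilde P(0)$, it is nonnegative, vanishes at the origin, and satisfies

$$\bar r_{\tilde P}(\theta)\le136\,\min_j\big\{r_{P_j}(\theta)+\log(4/\omega_j)\big\}.$$

*Covariance Ambiguity* A competitor may also range over covariance matrices above the known $\Sigma$, with a joint penalty on the two discrepancies that is fixed in advance. Its objective is still $\frac12|x|^2-y^Tx$ plus a closed convex function of $x$, so it is an instance of (1). Theorems 1–3 therefore cover such competitors. The lower bound of Theorem 4 concerns fixed sets for the mean only.

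*A Budget Constraint* Suppose that $x$ must satisfy $c^Tx=1$. Then $u^Tx-P(u)=(u-P(u)c)^Tx$, so every penalized model is exactly a fixed-bound model with a tilted set. The gap in Theorem 4 thus depends on the investor's freedom to choose the total exposure.

## 6 Conclusion and Future Work

For unconstrained mean-variance selection with known covariance, entropic optimal transport supplies a nearly optimal penalty for any finitely supported prior. A single penalty can also compete with an arbitrary countable family of robust models. This supports the view of Li and Kwon [18] that a penalty can relieve the investor of choosing a bound. Much of that power, however, is already available from a fixed set of the right shape. Beyond a constant factor, penalization gains at most a term logarithmic in the signal-to-noise ratio.

Our constants are large, so the results do not exclude gains of practical size. Theorems 2 and 3 are existence statements, and we make no claim that the resulting models can be found or solved in polynomial time. Efficient constructions, estimated covariance matrices and short-sale constraints are left for future work.

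## A Appendix

### A.1 Known Results

**(K1)** (Moreau [19]) For a penalty $P$, we have $u_P(y)=u$ if and only if $y-u\in\partial P(u)$. The maps $u_P$ and $x_P$ are 1-Lipschitz. Moreover $u_P=\nabla V$, where both $V$ and $\frac12|\cdot|^2-V$ are convex. Conversely, every 1-Lipschitz gradient of a convex function on $\mathbb R^n$ equals $u_P$ for some penalty $P$.

**(K2)** (Talagrand [24]) Every probability measure $\nu$ on $\mathbb R^n$ admits a coupling of $Z'\sim\nu$ and $Z\sim\gamma$ with $\mathbb E|Z'-Z|^2\le2D(\nu\|\gamma)$. In particular, $|\mathbb EZ'|^2\le2D(\nu\|\gamma)$.

**(K3)** (Hargé [14], Strassen [22]) If $X$ has a log-concave density with respect to $\gamma$, then $\mathbb E\varphi(X-\mathbb EX)\le\mathbb E\varphi(Z)$ for every convex $\varphi$. Consequently there is a coupling with $\mathbb E[Z\mid X]=X-\mathbb EX$.

**(K4)** (See [7]) If $\varphi$ is 1-Lipschitz, then $\operatorname{Var}\varphi(Z)\le1$ and $\mathbb P(\varphi(Z)>\mathbb E\varphi(Z)+M)\le e^{-M^2/2}$ for all $M\ge0$.

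### A.2 Proofs

#### A.2.1 Proof of Lemma 1

Given $\Theta=\theta$, the law of $U$ is proportional to $e^{-\Psi}\gamma$, where $\Psi(u)=\ell_\theta P_a(u)-\theta^Tu$ is smooth, convex and Lipschitz. Integration by parts gives

$$\mathbb E_\theta\nabla\Psi(U)=-m_\theta,\qquad \mathbb E_\theta\,U^T\nabla\Psi(U)=n-\mathbb E_\theta|U|^2=\delta_\theta-|m_\theta|^2 .$$

The first identity is the formula for $x_\theta$. Averaging the inequality $\Psi(u)\ge\Psi(U)+\nabla\Psi(U)^T(u-U)$ gives

$$\Psi(u)\ge\mathbb E_\theta\Psi(U)-m_\theta^T(u-m_\theta)-\delta_\theta ,$$

which says that $g(u)\ge0$. The identity $\mathbb E_\theta g(U)=\delta_\theta$ is immediate from the definition. This proves (i).

For (ii), take the coupling in (K3). Then

$$\mathbb E_\theta|U-m_\theta-Z|^2=n-\mathbb E_\theta|U-m_\theta|^2=\delta_\theta .$$

For (iii), define

$$\Phi(z)=\min_u\big\{|u-m_\theta-z|^2+2f(u)\big\}.$$

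This function is finite and convex. Up to terms that do not involve $u$, the expression being minimized is $|u-\theta-z|^2+2Q(u)$. Its minimizer is therefore $u_Q(\theta+z)$. Since $f\ge0$,

$$|z-u_Q(\theta+z)+m_\theta|^2\le\Phi(z).$$

For $\zeta\in\mathcal Z$ we have

$$\mathbb E\Phi(\zeta)\le\mathbb E\Phi(Z)\le\mathbb E\big[|W-m_\theta-Z|^2+2f(W)\big].$$

The claim follows from (2) and the triangle inequality in $L^2$. ∎

#### A.2.2 Proof of Lemma 3

Fix a nonempty finite $A\subseteq K$ and $\varepsilon>0$. We first find $a$ with $\rho_a\le b+\varepsilon$ on $A$. For $\Lambda>0$, consider the map that sends $a\in[0,\Lambda]^A$ to the vector with coordinates

$$a_\theta-\big(\rho_a(\theta)-b(\theta)-\varepsilon\big),$$

each clipped to $[0,\Lambda]$. By Brouwer's theorem it has a fixed point $a$. At this point,

$$\rho_a(\theta)>b(\theta)+\varepsilon\ \Rightarrow\ a_\theta=0,\qquad \rho_a(\theta)<b(\theta)+\varepsilon\ \Rightarrow\ a_\theta=\Lambda .$$

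Suppose that the first case occurs at some $\theta_0$. Since $q(\theta_0|u)\le1$, we have $P_a(u)\ge\theta_0^Tu/\ell_{\theta_0}$. Every $\theta$ with $a_\theta=\Lambda$ then satisfies

$$q(\theta|u)\le e^{-\Lambda}\exp\big((\theta-\ell_\theta\theta_0/\ell_{\theta_0})^Tu\big).$$

These markets have total $\pi_a$-probability at most $\kappa e^{-\Lambda}$, where $\kappa$ depends only on $A$ and $\ell$. At all other markets, $\rho_a\ge b+\varepsilon$. As $\rho_a\ge0$,

$$\mathbb E\big[\rho_a(\Theta)-b(\Theta)\big]\ge\varepsilon-\big(\varepsilon+\max_Ab\big)\kappa e^{-\Lambda}.$$

For large $\Lambda$ this is positive, contrary to the hypothesis. Hence $\bar r_{Q_a}\le b+\varepsilon$ on $A$.

Now take increasing finite sets $A_k$ whose union is dense in $K$, and penalties $Q_k$ with $\bar r_{Q_k}\le b+1/k$ on $A_k$. The maps $u_{Q_k}$ are 1-Lipschitz. Taking $\zeta=0$ in (2) shows that they are uniformly bounded at a point of $A_1$. A subsequence therefore converges locally uniformly.

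The limit is a 1-Lipschitz gradient of a convex function, so by (K1) it equals $u_Q$ for some penalty $Q$. Fatou's lemma, applied to each $\zeta\in\mathcal Z$, gives $\bar r_Q\le b$ on $\bigcup_kA_k$. This extends to $K$ because $\bar r_Q$ is continuous and $b$ is upper semicontinuous.

Finally, suppose that each $u_{Q_k}$ is a projection. The inequality characterizing projections passes to the limit and gives

$$\big(y-u_Q(y)\big)^T\big(u_Q(y')-u_Q(y)\big)\le0\qquad\text{for all }y,y' .$$

Thus $u_Q$ is the projection onto the closed convex hull of its range. ∎

## References

1. Barber, D., Agakov, F.: The IM algorithm: a variational approach to information maximization. NIPS 16 (2003)
2. Bellec, P.C.: The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230
3. Bellec, P.C., Lecué, G., Tsybakov, A.B.: Slope meets Lasso: improved oracle bounds and optimality. Ann. Stat. 46 (2018)
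4. Ben-Tal, A., Bertsimas, D., Brown, D.B.: A soft robust model for optimization under ambiguity. Oper. Res. 58 (2010)
5. Ben-Tal, A., Boyd, S., Nemirovski, A.: Extending scope of robust optimization: comprehensive robust counterparts of uncertain problems. Math. Program. 107 (2006)
6. Bertsimas, D., Copenhaver, M.S.: Characterization of the equivalence of robustification and regularization in linear and matrix regression. Eur. J. Oper. Res. 270 (2018)
7. Boucheron, S., Lugosi, G., Massart, P.: Concentration Inequalities. Oxford University Press (2013)
8. Carlen, E.A.: Superadditivity of Fisher's information and logarithmic Sobolev inequalities. J. Funct. Anal. 101 (1991)
9. Celentano, M., Montanari, A.: Fundamental barriers to high-dimensional regression with convex penalties. Ann. Stat. 50 (2022)
10. Delage, E., Ye, Y.: Distributionally robust optimization under moment uncertainty with application to data-driven problems. Oper. Res. 58 (2010)
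11. Garlappi, L., Uppal, R., Wang, T.: Portfolio selection with parameter and model uncertainty: a multi-prior approach. Rev. Financ. Stud. 20 (2007)
12. Genevay, A., Cuturi, M., Peyré, G., Bach, F.: Stochastic optimization for large-scale optimal transport. NIPS 29 (2016)
13. Gilboa, I., Schmeidler, D.: Maxmin expected utility with non-unique prior. J. Math. Econ. 18 (1989)
14. Hargé, G.: A convex/log-concave correlation inequality for Gaussian measure and an application to abstract Wiener spaces. Probab. Theory Relat. Fields 130 (2004)
15. Kan, R., Zhou, G.: Optimal portfolio choice with parameter uncertainty. J. Financ. Quant. Anal. 42 (2007)
16. Leong, O., O'Reilly, E., Soh, Y.S., Chandrasekaran, V.: Optimal regularization for a data source. arXiv:2212.13597
17. Leung, G., Barron, A.R.: Information theory and mixing least-squares regressions. IEEE Trans. Inf. Theory 52 (2006)
18. Li, J.Y., Kwon, R.H.: Portfolio selection under model uncertainty: a penalized moment-based approach. J. Glob. Optim. 56 (2013)
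19. Moreau, J.-J.: Proximité et dualité dans un espace hilbertien. Bull. Soc. Math. France 93 (1965)
20. Nemirovski, A.: Topics in non-parametric statistics. In: Lecture Notes in Mathematics 1738. Springer (2000)
21. Oymak, S., Hassibi, B.: Sharp MSE bounds for proximal denoising. Found. Comput. Math. 16 (2016)
22. Strassen, V.: The existence of probability measures with given marginals. Ann. Math. Stat. 36 (1965)
23. Su, W., Candès, E.: SLOPE is adaptive to unknown sparsity and asymptotically minimax. Ann. Stat. 44 (2016)
24. Talagrand, M.: Transportation cost for Gaussian and other product measures. Geom. Funct. Anal. 6 (1996)
25. Tan, B., Yang, A., Rush, C.: Spectral dependence of convex regularization: fundamental limits under right-rotationally invariant designs. arXiv:2608.07432
26. Traonmilin, Y., Gribonval, R., Vaiter, S.: A theory of optimal convex regularization for low-dimensional recovery. arXiv:2112.03540
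27. van Handel, R.: On the subgaussian comparison theorem. Preprint (2025)
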